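# The Size of Representer Theorems without Idempotence

Claude

*Autonomous unpublished manuscript*

## Abstract

Argyriou and Dinuzzo showed that a penalty which is orthomonotone with respect to a quasilinear, idempotent map of dimension $r$ admits a representer theorem with $r$ basis vectors per data point. Their rules for combining penalties, however, do not preserve idempotence. We determine the size of the best approximate representer theorem without this assumption, for two classes of penalties. Errors are measured relative to the distance from the solution to the span of the data, and the accuracy $\varepsilon$ is fixed as $r$ grows. In the worst case, $\Theta(r^T)$ basis vectors per data point are necessary and sufficient, where $T$ is exactly the *first-order oracle complexity* of the corresponding convex minimization problem. For $1$-Lipschitz penalties and error in value, $T=\lceil\varepsilon^{-2}\rceil-1$. For smooth, strongly convex penalties and error in norm, $T$ is the iteration count of the optimal gradient method. The lower bounds hold for convex penalties and a single data point. They apply to every output-independent subspace, even one chosen with full knowledge of the penalty.

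## 1. Introduction

Many learning methods select a vector in a Hilbert space $\mathcal H$ by minimizing a functional

$$J(w)=f(\langle w,w_1\rangle,\dots,\langle w,w_m\rangle)+\gamma\,\Omega(w).\tag{1}$$

Here $w_1,\dots,w_m$ are the data, the error term $f$ contains the observed outputs, $\Omega$ is a penalty and $\gamma>0$. A *representer theorem* supplies a small subspace that contains a minimizer whatever the outputs are. For nondecreasing functions of the norm, the span of the data is such a subspace (Kimeldorf & Wahba, 1970; Schölkopf et al., 2001). Converses and matrix versions were obtained by Argyriou et al. (2009) and Dinuzzo & Schölkopf (2012).

Argyriou & Dinuzzo (2014) unified these results through subspace-valued maps $S$. If $\Omega$ is *orthomonotone* with respect to $S$, and $S$ is quasilinear and *idempotent* with $x\in S(x)$ and $\dim S(x)\le r$, then a minimizer, if one exists, can be found in $\sum_i S(w_i)$. They also proved calculus rules. For instance, a sum of orthomonotone penalties is orthomonotone with respect to the sum of their maps. But a sum of idempotent maps need not be idempotent, so the calculus leads outside the hypotheses of the theorem. Diwale & Jones (2018) removed the bound on the dimension. Their version of orthomonotonicity is imposed on whole image subspaces, so it still has the required invariance built in.

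In this paper we ask how far the theorem extends when idempotence is dropped. An exact representation of size $rm$ already fails for the overlapping group lasso (Example 4.2). We therefore allow a relative error $\varepsilon$ and any output-independent subspace. For Lipschitz penalties, and for smooth, strongly convex ones, we find the worst-case dimension per data point up to a factor independent of $r$. It is $r^T$, where $T$ is the number of gradient evaluations needed to reach accuracy $\varepsilon$ in black-box convex optimization. In particular, no single polynomial in $r$ suffices for all accuracies.

The upper bounds come from iterating $S$ and have short proofs. The main contribution is the lower bound, which does not follow from oracle lower bounds. Those rely on hiding the function from the algorithm, whereas here the function is known and any one minimizer spans a single dimension. We place a hard function along every path of a tree of depth $T$ with branching proportional to $r$, and let the output select the path. The difficulty is to keep the gradients of all these functions in the span of only $r$ linear operators, with an arbitrarily small loss in the Lipschitz constant or condition number.

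The functions placed on the paths are adapted from Nemirovski & Yudin (1983) and Drori & Taylor (2022). Approximation of a family of solutions by one subspace is also studied through Kolmogorov widths of parametric equations (Bachmayr & Cohen, 2017). Sparse kernel approximation (Kůrková & Sanguineti, 2005) is a different problem, since there the basis may depend on the outputs. We know of no earlier lower bound of the present kind for orthomonotone penalties.

## 2. Mathematical Preliminaries

### 2.1. Notation

All Hilbert spaces are real and all penalties are real valued. Given the data, we write

$$\mathcal R=\operatorname{span}\{w_1,\dots,w_m\},\qquad d(w)=\operatorname{dist}(w,\mathcal R).$$

We call $\hat w$ a *solution* if it minimizes $\Omega$ on $\hat w+\mathcal R^\perp$. Every minimizer of (1) with finite value is a solution, for any $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. Conversely, every solution minimizes (1) when $f$ is a suitable interpolation constraint.

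### 2.2. Quasilinear Maps and Their Iterates

The following notions are those of Argyriou & Dinuzzo (2014), with idempotence omitted.

**Definition 2.1.** A map $S$ from $\mathcal H$ to its linear subspaces is *$r$-quasilinear* if, for all $x,y\in\mathcal H$ and $\alpha,\beta\in\mathbb R$,

$$x\in S(x),\qquad \dim S(x)\le r,\qquad S(\alpha x+\beta y)\subseteq\alpha S(x)+\beta S(y).$$

A penalty $\Omega$ is *orthomonotone* with respect to $S$ if $\Omega(x+y)\ge\Omega(x)$ whenever $y\perp S(x)$.

For example, $S(x)=\operatorname{span}\{U_1x,\dots,U_rx\}$ is $r$-quasilinear for any linear operators with $U_1=Id$. Define

$$S^0(x)=\operatorname{span}\{x\},\qquad S^{k+1}(x)=\sum_{y\in S^k(x)}S(y).$$

If $S$ is idempotent, then $S^k=S$ for all $k\ge1$.

**Lemma 2.1.** *Let $S$ be $r$-quasilinear and $V_k=\sum_{i=1}^mS^k(w_i)$. Then $\mathcal R=V_0\subseteq V_1\subseteq\cdots$, $\dim V_k\le mr^k$, and $S(x)\subseteq V_{k+1}$ for all $x\in V_k$.*

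*Proof.* By quasilinearity, $V_{k+1}=\sum_{x\in V_k}S(x)$, and this sum may be restricted to a basis of $V_k$. The spaces are nested because $x\in S(x)$. □

**Lemma 2.2.** *Let $S$ be $r$-quasilinear. A differentiable orthomonotone penalty satisfies $\nabla\Omega(x)\in S(x)$. A convex penalty with a subgradient in $S(x)$ at every $x$ is orthomonotone.*

*Proof.* Orthomonotonicity says that each $x$ minimizes $\Omega$ on $x+S(x)^\perp$. Both claims are first-order optimality conditions for this problem. □

### 2.3. Rates of First-Order Methods

For $\kappa>1$, let $\mathcal C_\kappa$ be the class of $1$-strongly convex functions with $\kappa$-Lipschitz gradient. Put $q=1/\kappa$, $A_0=0$ and

$$A_{k+1}=\frac{(1+q)A_k+2+2\sqrt{(1+A_k)(1+qA_k)}}{(1-q)^2},\qquad \varepsilon_k(\kappa)=\frac1{\sqrt{1+qA_k}}.\tag{2}$$

We use one result from optimization without proof.

**Proposition 2.1** (Taylor & Drori, 2023, Algorithm 1 and Theorem 3). *Let $\phi\in\mathcal C_\kappa$ be defined on a Euclidean space, with minimizer $x^*$. There are points $y_k,z_k$ with $y_0=z_0=0$ such that*

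$$y_k,z_k\in\operatorname{span}\{\nabla\phi(y_0),\dots,\nabla\phi(y_{k-1})\},\qquad \|z_k-x^*\|\le\varepsilon_k(\kappa)\|x^*\|.$$

For $0<\varepsilon<1$, define

$$T_{\rm Lip}(\varepsilon)=\lceil\varepsilon^{-2}\rceil-1,\qquad T_\kappa(\varepsilon)=\min\{k:\varepsilon_k(\kappa)\le\varepsilon\}.$$

In high dimension, these are the exact deterministic oracle complexities of Lipschitz convex minimization (Drori & Teboulle, 2016) and of approximating the minimizer in $\mathcal C_\kappa$ (Drori & Taylor, 2022). By (2), $A_{k+1}/A_k\to(1-\sqrt q)^{-2}$, so

$$T_\kappa(\varepsilon)\sim\frac{\log(1/\varepsilon)}{-\log(1-\kappa^{-1/2})}\qquad(\varepsilon\to0).\tag{3}$$

## 3. The Size of the Approximate Representer Theorem

**Definition 3.1.** Fix a penalty and data. A subspace $V$ is *$\varepsilon$-representing in value* if, for every solution $\hat w$, there is $\tilde w\in V\cap(\hat w+\mathcal R^\perp)$ with

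$$\Omega(\tilde w)\le\Omega(\hat w)+\varepsilon\,d(\hat w).$$

It is *$\varepsilon$-representing in norm* if the same holds with this inequality replaced by $\|\tilde w-\hat w\|\le\varepsilon\,d(\hat w)$.

In both cases $\tilde w$ and $\hat w$ have the same error term. In the first case, therefore, $J(\tilde w)\le J(\hat w)+\gamma\varepsilon\,d(\hat w)$.

**Definition 3.2.** Let $N_{\rm Lip}(r,\varepsilon)$ be the least $N$ with the following property. For every Hilbert space, every $1$-Lipschitz penalty that is orthomonotone with respect to an $r$-quasilinear map, and all $m$ and $w_1,\dots,w_m$, some subspace of dimension at most $Nm$ is $\varepsilon$-representing in value. Define $N_\kappa(r,\varepsilon)$ in the same way, for penalties in $\mathcal C_\kappa$ and representation in norm.

Lipschitz penalties are not assumed to be convex.

**Theorem 3.1.** *Let $0<\varepsilon<1$ and $\kappa>1$. There are constants $c(\varepsilon)>0$ and $c(\varepsilon,\kappa)>0$ such that, for every $r\in\mathbb N$,*

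$$c(\varepsilon)\,r^{T_{\rm Lip}(\varepsilon)}\le N_{\rm Lip}(r,\varepsilon)\le r^{T_{\rm Lip}(\varepsilon)},$$

$$c(\varepsilon,\kappa)\,r^{T_\kappa(\varepsilon)}\le N_\kappa(r,\varepsilon)\le r^{T_\kappa(\varepsilon)}.$$

*Moreover, with $T$ the respective exponent:*

1. *The upper bounds are achieved by the subspace $\sum_{i=1}^mS^T(w_i)$.*
2. *The lower bounds hold with $m=1$, a finite dimensional $\mathcal H$, a convex penalty minimized at $0$, and a map $S$ spanned by at most $r$ symmetric operators.*

We prove part 1 first. Part 2 occupies Sections 3.2–3.6.

### 3.1. Upper Bounds

Let $\hat w$ be a solution, and let $\Pi_k$ be the orthogonal projection onto the space $V_k$ of Lemma 2.1.

*Lipschitz penalties.* We use a standard energy increment argument. The $T+1$ vectors $(\Pi_{k+1}-\Pi_k)\hat w$, $0\le k\le T$, are orthogonal components of $\hat w-\Pi_0\hat w$. Hence one of them has norm at most $d(\hat w)/\sqrt{T+1}\le\varepsilon\,d(\hat w)$. For this $k$, put $\tilde w=\Pi_k\hat w$, so that $\tilde w-\hat w\perp\mathcal R$. The vector $\hat w-\Pi_{k+1}\hat w$ is orthogonal to $V_{k+1}\supseteq S(\tilde w)$. Therefore

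$$\Omega(\tilde w)\le\Omega(\tilde w+\hat w-\Pi_{k+1}\hat w)\le\Omega(\hat w)+\varepsilon\,d(\hat w).$$

*Penalties in $\mathcal C_\kappa$.* On the Euclidean space $(V_T+\mathbb R\hat w)\cap\mathcal R^\perp$, define $\phi(x)=\Omega(\Pi_0\hat w+x)$. Its minimizer is $\hat w-\Pi_0\hat w$, which has norm $d(\hat w)$. If $x\in V_k\cap\mathcal R^\perp$ with $k<T$, then $\nabla\Omega(\Pi_0\hat w+x)\in V_{k+1}$ by Lemmas 2.1 and 2.2. Hence

$$\nabla\phi(x)=(Id-\Pi_0)\nabla\Omega(\Pi_0\hat w+x)\in V_{k+1}\cap\mathcal R^\perp.$$

By induction, the point $z_T$ of Proposition 2.1 lies in $V_T$. Take $\tilde w=\Pi_0\hat w+z_T$. □

### 3.2. Local Chains

Oracle lower bounds use *zero-chains*, whose gradients reveal one new coordinate at a time (Carmon et al., 2020). We need a stronger property.

**Definition 3.3.** A convex $C^\infty$ function $G:\mathbb R^t\to\mathbb R$ is a *local chain* if there is $\delta>0$ such that, for $2\le j\le t$,

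$$|y_{j-1}|<\delta\ \text{ and }\ |y_j|<\delta\quad\Longrightarrow\quad\partial_jG(y)=0.\tag{4}$$

The other coordinates in (4) are arbitrary. To *mollify* a function will mean to convolve it with a smooth probability density supported in a small ball about $0$. This preserves convexity and Lipschitz bounds on the function or its gradient. It also preserves (4), with a smaller $\delta$.

The first chain is the classical maximum function of Nemirovski & Yudin (1983).

**Lemma 3.1.** *Let $\beta>0$ and $y^\circ_j=1+\beta(t-j)/t$ for $1\le j\le t$. There is a $1$-Lipschitz local chain $G$ with $|G(y)-\max_j(y^\circ_j-y_j)|\le\beta$ for all $y$.*

*Proof.* If $|y_{j-1}|,|y_j|<\beta/(2t)$, then term $j-1$ strictly exceeds term $j$, so the maximum is locally independent of $y_j$. Now mollify. □

The second chain modifies the function of Drori & Taylor (2022, Theorem 4). Condition (6) below is a strict form of theirs. We add an orthant constraint to obtain (4).

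**Lemma 3.2.** *Let $\lambda>1$, $t\ge1$ and $0<\varepsilon<\varepsilon_{t-1}(\lambda)$. There is a local chain $G$ on $\mathbb R^t$, with $G(0)=0$ and $\nabla^2G\preceq(\lambda-1)Id$, such that the minimizer $y^*$ of $\frac12\|y\|^2+G(y)$ satisfies $\|y^*\|=1$ and $y^*_t>\varepsilon$.*

*Proof.* The proof has three steps.

*1. Parameters.* Use (2) with $q=1/\lambda$, and put $D_k=qA_k$. We claim that

$$D_{k+1}=\min_{1<s<\lambda}\frac{1+sD_k}{(s-1)(1-qs)}.\tag{5}$$

The minimum, say $D$, is attained in the open interval and exceeds $D_k/(1-q)$. The quadratic $s\mapsto D(s-1)(1-qs)-1-sD_k$ has a double root at the minimizer. Its discriminant therefore vanishes:

$$(1-q)^2D^2-2\big((1+q)D_k+2q\big)D+D_k^2=0.$$

The roots of this equation have product $(D_k/(1-q))^2$. So $D$ is the larger root, which equals $qA_{k+1}$. This proves (5).

For $1\le j<t$, let $s_j$ attain the minimum in (5) with $k=j-1$, and let $s_t=1$. Define a positive vector $a\in\mathbb R^t$ by $a_1=1$ and $s_{j+1}a_{j+1}^2=(s_j-1)(1-qs_j)a_j^2$. By induction, $\sum_{l<j}a_l^2=D_{j-1}s_ja_j^2$. Hence $a_t=\varepsilon_{t-1}(\lambda)\|a\|$. After slightly decreasing each ratio $a_{j+1}/a_j$, we have $a_t>\varepsilon\|a\|$ and

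$$\lambda s_{j+1}a_{j+1}^2<(s_j-1)(\lambda-s_j)a_j^2\qquad(1\le j<t).\tag{6}$$

*2. The function.* For $1\le k\le t$, put

$$a^{(k)}=(a_1,\dots,a_{k-1},s_ka_k,0,\dots,0),\qquad L_k(z)=\langle a^{(k)},\lambda a-z\rangle.$$

For a small $\delta>0$, define

$$h(y)=\min\Big\{\max_kL_k(z)+\tfrac12\|y-z\|^2\ :\ z_l\ge-\delta\text{ for all }l\Big\}.$$

As a Moreau envelope, $h$ is convex with $1$-Lipschitz gradient $\nabla h(y)=y-z$, where $z$ attains the minimum. This feasible point $z$ is characterized by

$$z-y=\sum_k\alpha_ka^{(k)}+\nu.\tag{7}$$

Here $\alpha$ is a probability vector supported on the indices that maximize $L_k(z)$, and $\nu\ge0$ satisfies $\nu_l=0$ whenever $z_l>-\delta$.

Since $a^{(t)}=a$ and all $L_k$ vanish at $\lambda a$, condition (7) holds for $y=(\lambda-1)a$ and $z=\lambda a$. At this point $\nabla h(y)=-a$. Thus $(\lambda-1)a$ minimizes $\frac12\|y\|^2+(\lambda-1)h(y)$.

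*3. Locality.* Let $j\ge2$, $i=j-1$ and $|y_i|,|y_j|<\delta$. By (7), $z\ge y$ coordinatewise. So $\nu_i=\nu_j=0$, and $z_i\le\delta+s_ia_i$. For $k\ge j$, the constraints $z_l\ge-\delta$ give

$$\begin{aligned}L_i(z)-L_k(z)&=(s_i-1)a_i(\lambda a_i-z_i)-\sum_{l>i}a^{(k)}_l(\lambda a_l-z_l)\\&\ge(s_i-1)(\lambda-s_i)a_i^2-\lambda\Big(\sum_{i<l<k}a_l^2+s_ka_k^2\Big)-C\delta,\end{aligned}$$

where $C$ depends only on $a$ and the $s_l$. By (6), $s_{k+1}a_{k+1}^2\le(s_k-1)a_k^2$. The expression in large parentheses is therefore nonincreasing in $k$, and so is at most $s_ja_j^2$. By (6) again, $L_i(z)>L_k(z)$ when $\delta$ is small. Thus $\alpha_k=0$ for all $k\ge j$, and (7) gives $\partial_jh(y)=0$.

Finally, let $G$ be a mollification of $(\lambda-1)h$. The gradient changes by a uniformly small amount, so by strong convexity the minimizer still satisfies $y^*_t>\varepsilon\|y^*\|$. Replace $G(y)$ by $\rho^{-2}(G(\rho y)-G(0))$, where $\rho=\|y^*\|$. □

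### 3.3. Lifting a Chain to a Tree

Fix $t\ge1$ and $\theta\in(0,1]$. We call a prime $p$ *admissible* if

$$b=\big\lfloor(\theta p/(2t))^2\big\rfloor\ge1.$$

Let $\mathcal T$ be the set of nonempty words of length at most $t$ over $b$ letters. For $|v|\ge2$, let $v^-$ be the word $v$ without its last letter. The *leaves* are the $n=b^t$ words of length $t$. We also number them $1,\dots,n$.

Put $X=\mathbb R^{\mathcal T}$ and $\mathcal H=\mathbb R\oplus X$, with points $w=(u,x)$ and standard basis $e_0,(e_v)_{v\in\mathcal T}$. For a leaf $\ell$, let $\pi_\ell:X\to\mathbb R^t$ list the coordinates at the prefixes of $\ell$, in order of length. The single data point is $w_1=e_0$, so $d(u,x)=\|x\|$.

We separate the words by graphs of polynomials, a device due to Nisan & Wigderson (1994) and also used by DeVore (2007). Since $|\mathcal T|\le tb^t\le p^{2t+1}$, we can assign to the words distinct polynomials $P_v$ of degree at most $2t$ over $\mathbb F_p$. For $\sigma,\tau\in\mathbb F_p$, set

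$$Q^{\sigma,\tau}(x)=\sum_{P_v(\sigma)=\tau}x_v^2,\qquad B^{\sigma,\tau}(x)=\sum_{|v|\ge2,\ P_v(\sigma)=\tau}x_vx_{v^-}.$$

Let $S(w)$ be the span of the gradients at $w$ of the quadratic forms

$$\|w\|^2,\qquad u^2,\qquad ux_v\ \ (|v|=1),\qquad Q^{\sigma,\tau},\qquad B^{\sigma,\tau}.$$

There are $2+b+2p^2\le3p^2$ forms. So $S$ is $3p^2$-quasilinear and is spanned by symmetric operators. It satisfies $S(\rho w)=S(w)$ for $\rho\ne0$. If $u\ne0$, then $S(u,x)$ contains $e_0$, $x$ and every $e_v$ with $|v|=1$.

The next proposition is the key step. This one map accommodates a copy of a local chain on each of the $b^t$ paths.

**Proposition 3.1.** *Let $G$ be a local chain on $\mathbb R^t$, and let $M\ge1$ and $\eta>0$. There is $\theta\in(0,1]$ with the following property. For every admissible $p$ and every leaf $\ell$, there is a $C^\infty$ function $g_\ell$ on $\mathbb B=\{x\in X:\|x\|<M\}$ such that:*

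1. *the value, gradient and Hessian of $g_\ell-G\circ\pi_\ell$ have norm at most $\eta$ on $\mathbb B$;*
2. *$\nabla g_\ell(x)\in S(u,x)$ for all $x\in\mathbb B$ and $u\ne0$.*

*Proof.* Hessians are measured in operator norm. The constants in $O(\cdot)$ depend on $G$, $t$ and $M$, but not on $p$.

*1. Isolating one edge.* Let $\mu(v,v')$ be the fraction of points of $\mathbb F_p$ at which $P_v$ and $P_{v'}$ agree. Then $\mu(v,v)=1$, and $\mu(v,v')\le2t/p$ for $v'\ne v$. The forms

$$Q_v=\frac1p\sum_\sigma Q^{\sigma,P_v(\sigma)}=\sum_{v'}\mu(v,v')x_{v'}^2,$$

$$B_v=\frac1p\sum_\sigma B^{\sigma,P_v(\sigma)}=\sum_{|v'|\ge2}\mu(v,v')x_{v'}x_{v'^-}$$

have their gradients in $S(u,x)$. Each word has at most $b$ children, so Cauchy–Schwarz gives $\sum_{|v'|\ge2}|x_{v'}x_{v'^-}|\le\sqrt b\,\|x\|^2$. Since $2t\sqrt b/p\le\theta$, we obtain

$$|Q_v(x)-x_v^2|\le\theta\|x\|^2,\qquad|B_v(x)-x_vx_{v^-}|\le\theta\|x\|^2,\tag{8}$$

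the second inequality for $|v|\ge2$.

*2. Recovering coordinates by a square root.* We construct a map $\xi:\mathbb B\to\mathbb R^t$ close to $\pi_\ell$. Let $\xi_1=(\pi_\ell x)_1$. For $j\ge2$, let $v$ be the prefix of $\ell$ of length $j$, and define complex-valued functions

$$\zeta=x_{v^-}+\mathrm i\,x_v,\qquad Z=Q_{v^-}-Q_v+2\mathrm i\,B_v,\qquad E=Z-\zeta^2.$$

By (8), the real and imaginary parts of $E$ are quadratic forms bounded in absolute value by $2\theta\|x\|^2$. Hence $E$ and its first two derivatives are $O(\theta)$ on $\mathbb B$.

Let $\delta$ be as in (4). Choose a smooth $\psi:\mathbb C\to[0,1]$ that equals $0$ for $|\zeta|\le\delta/4$ and $1$ for $|\zeta|\ge\delta/3$. Using the principal square root, set

$$\Psi(\zeta,E)=\psi(\zeta)\operatorname{Im}\Big(\zeta\sqrt{1+E/\zeta^2}-\zeta\Big),$$

with value $0$ when $|\zeta|\le\delta/4$. This function is smooth on $\mathbb C\times\{|E|<\delta^2/16\}$, and $\Psi(\cdot,0)\equiv0$. Take $\theta$ so small that $|E|\le\delta^2/32$ on $\mathbb B$, and put

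$$\xi_j(x)=x_v+\Psi(\zeta(x),E(x)).$$

Consider the derivatives of $\xi_j-x_v$ of order at most two. Each term in the chain rule either contains a derivative of $E$ or differentiates $\Psi$ in $\zeta$ only. Terms of the second kind are $O(|E|)$, because $\Psi(\cdot,0)\equiv0$. Hence $\xi-\pi_\ell$ and its first two derivatives are $O(\theta)$ on $\mathbb B$.

Define $g_\ell=G\circ\xi$. The derivatives of $G$ up to order three are bounded on bounded sets, so property 1 holds for small $\theta$.

*3. The gradient.* We check that each term of $\nabla g_\ell=\sum_j\partial_jG(\xi)\nabla\xi_j$ lies in $S(u,x)$. For $j=1$, this holds because $u\neq0$. Let $j\ge2$.

If $|\zeta(x)|\le\delta/3$, then $|\xi_{j-1}(x)|,|\xi_j(x)|<\delta$ for small $\theta$. The term then vanishes by (4).

If $|\zeta(x)|>\delta/3$, then near $x$ we have $\xi_j=\operatorname{Im}\tilde\zeta$, where $\tilde\zeta=\zeta\sqrt{1+E/\zeta^2}$ is nonzero and $\tilde\zeta^2=Z$. Therefore

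$$\nabla\xi_j=\operatorname{Im}\frac{\nabla Z}{2\tilde\zeta}\in\operatorname{span}\{\nabla Q_{v^-},\nabla Q_v,\nabla B_v\}\subseteq S(u,x).\qquad\square$$

We shall count dimensions by the usual trace argument.

**Lemma 3.3.** *Let $V\subseteq\mathcal H$ be a subspace and $\Delta>0$. Suppose that, for every leaf $\ell$, $V$ contains some $(u,x)$ with $x\ne0$ and $x_\ell\ge\Delta\|x\|$. Then $\dim V\ge\Delta^2b^t$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $X$ onto $\{x:(u,x)\in V\text{ for some }u\}$. Then $\|\Pi e_\ell\|\ge\Delta$ for every leaf, and $\dim V\ge\operatorname{tr}\Pi\ge\sum_\ell\|\Pi e_\ell\|^2$. □

### 3.4. Lipschitz Penalties

**Proposition 3.2.** *Let $t\ge1$ and $0<\varepsilon<1/\sqrt t$. There are $\theta,c>0$ such that, for every admissible $p$, there is a convex $1$-Lipschitz penalty with the following properties. It is minimized at $0$ and is orthomonotone with respect to $S$. Every subspace that is $\varepsilon$-representing in value has dimension at least $cb^t$.*

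*Proof.* Choose $\beta\in(0,1/3]$ such that

$$\Delta=1-4\beta-(1+\beta)(1+2\beta)\varepsilon\sqrt t>0.$$

Put $R(x)=(1+\beta)(\|x\|-2\sqrt t)$. Choose $M\ge2$ such that $R(x)>2+\|x\|$ whenever $\|x\|\ge M-1$. Apply Proposition 3.1 to the chain of Lemma 3.1, with $\eta=\beta/(1+M^2)$. On $\mathbb B$, the function $\tilde g_\ell=g_\ell+\frac\eta2\|\cdot\|^2$ is convex and $(1+\beta)$-Lipschitz, and

$$\big|\tilde g_\ell(x)-\max_j\big(y^\circ_j-(\pi_\ell x)_j\big)\big|\le2\beta.\tag{9}$$

In particular, $\tilde g_\ell(x)\le2+\|x\|$.

*1. One function for each leaf.* Define $F_\ell=\max\{\tilde g_\ell,R,2\beta\}$ on $\mathbb B$, and $F_\ell=R$ outside $\mathbb B$. The two formulas agree for $M-1\le\|x\|<M$. So $F_\ell$ is locally convex and locally $(1+\beta)$-Lipschitz, and hence has both properties globally. With $F_0(x)=2+(1+\beta)\|x\|$ and $K=2+4\sqrt t$, we have

$$F_0-K\le F_\ell\le F_0.\tag{10}$$

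The point $x^\ell=\pi_\ell^*y^\circ$ has norm at most $(1+\beta)\sqrt t$. By (9), it minimizes $F_\ell$, with value $2\beta$.

*2. Selecting the leaf by the output.* Let $\Lambda=2Kn/\beta$ and

$$\Omega(u,x)=\frac1{1+2\beta}\max_{0\le i\le n}\Big\{F_i(x)+K\Big(\frac{2iu}{\Lambda}-i^2\Big)\Big\}.$$

This penalty is convex and $1$-Lipschitz. At $u=\ell\Lambda$, with $0\le\ell\le n$, term $i$ equals $F_i(x)+K\ell^2-K(i-\ell)^2$. By (10), term $\ell$ then attains the maximum for every $x$. In particular, $\Omega(0)=2/(1+2\beta)$, which is the minimum of $\Omega$.

At $u=0$, term $0$ provides a subgradient that is a multiple of $w$. At $u\ne0$, any maximal term $i$ has a subgradient in the span of $e_0$, $x$ and, where it is defined, $\nabla g_i(x)$. These vectors lie in $S(w)$. By Lemma 2.2, $\Omega$ is orthomonotone.

*3. The dimension.* For each leaf $\ell$, the point $(\ell\Lambda,x^\ell)$ is a solution. An $\varepsilon$-representing subspace therefore contains some $(\ell\Lambda,x)$ with

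$$F_\ell(x)\le2\beta+(1+2\beta)\varepsilon\|x^\ell\|\le1-2\beta-\Delta.$$

Then $R(x)<1$, so $x\in\mathbb B$ and $\|x\|\le3\sqrt t$. By (9), $F_\ell(x)\ge1-x_\ell-2\beta$, and hence $x_\ell\ge\Delta$. Lemma 3.3 gives the claim with $c=\Delta^2/(9t)$. □

### 3.5. Smooth, Strongly Convex Penalties

**Proposition 3.3.** *Let $1<\lambda<\kappa$. There is $C=C(\lambda,\kappa)$ with the following property. For every $t\ge1$ and $0<\varepsilon<\varepsilon_{t-1}(\lambda)$, there are $\theta,c>0$ such that, for every admissible $p$, there is a penalty $\Omega\in\mathcal C_\kappa$ that is minimized at $0$ and orthomonotone with respect to $S$. It has solutions $\hat w_1,\dots,\hat w_n$ such that:*

1. *$\|\hat w_\ell\|\le C\,d(\hat w_\ell)$ for every $\ell$;*
2. *every subspace $V$ with $\operatorname{dist}(\hat w_\ell,V)\le\varepsilon\,d(\hat w_\ell)$ for all $\ell$ has dimension at least $cb^t$.*

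*Proof.* Choose $\beta\in(0,1/2]$ with $(\lambda+\beta)/(1-\beta)\le\kappa$, and put $\omega=\beta/(12\lambda)$. Choose $M>3$ and a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[M-1,\infty)$, with

$$|\chi'(\rho)|\le\omega/\rho,\qquad|\chi''(\rho)|\le\omega/\rho^2.$$

A fixed smooth step function of $\alpha\log(\rho/2)$, with $\alpha$ small, has these properties. Note that $M$ depends only on $\lambda$ and $\kappa$.

Apply Proposition 3.1 to the chain $G$ of Lemma 3.2, with $\eta=\min\{\beta/2,(y^*_t-\varepsilon)/8\}$.

*1. Cutting off.* Let $o=(2M,0)$ and $\rho=\|w-o\|$. Define $h_\ell(w)=\chi(\rho)g_\ell(x)$, with value $0$ when $\rho\ge M-1$.

Since $\nabla G(y^*)=-y^*$, we have $\|\nabla G(0)\|\le\lambda$. Hence $\|\nabla G(y)\|\le\lambda(1+\|y\|)$ and $|G(y)|\le\lambda(\|y\|+\|y\|^2/2)$. As $\|x\|\le\rho$, it follows that for $2\le\rho<M$,

$$\|\nabla g_\ell(x)\|\le2\lambda\rho,\qquad|g_\ell(x)|\le2\lambda\rho^2.$$

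The gradient and Hessian of $w\mapsto\chi(\rho)$ have norms at most $\omega/\rho$ and $\omega/\rho^2$, and they vanish for $\rho<2$. By the product rule, $\|\nabla^2h_\ell-\chi\nabla^2g_\ell\|\le6\lambda\omega=\beta/2$. Therefore

$$-\beta\,Id\preceq\nabla^2h_\ell\preceq(\lambda-1+\beta)Id.\tag{11}$$

On the support of $h_\ell$ we have $M<u<3M$. There, $\nabla h_\ell(w)$ is a combination of $w$, $e_0$ and $\nabla g_\ell(x)$. So $\nabla h_\ell(w)\in S(w)$ everywhere.

*2. One scale for each leaf.* Define

$$\Omega(w)=\frac1{1-\beta}\Big(\frac12\|w\|^2+\sum_{\ell=1}^n9^\ell h_\ell(3^{-\ell}w)\Big).$$

Term $\ell$ is supported in the slab $3^\ell M<u<3^{\ell+1}M$, and these slabs are disjoint. By (11), $\Omega\in\mathcal C_\kappa$. Also $\nabla\Omega(0)=0$, and $\nabla\Omega(w)\in S(w)$ by the scale invariance of $S$. Thus $\Omega$ is minimized at $0$ and, by Lemma 2.2, is orthomonotone.

*3. The dimension.* The solution with $u=2\cdot3^\ell M$ is $\hat w_\ell=3^\ell(2M,\hat x)$, where $\hat x$ minimizes the $(1-\beta)$-strongly convex function $\frac12\|x\|^2+h_\ell(2M,x)$. At the unit vector $\pi_\ell^*y^*$, the gradient of this function has norm at most $\eta$. Hence

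$$\|\hat x-\pi_\ell^*y^*\|\le2\eta\le\tfrac14.$$

This gives claim 1 with $C=3M+1$.

A subspace as in claim 2 contains some $(u,x)$ with $\|x-\hat x\|\le\varepsilon\|\hat x\|$. Then $\|x\|\le3$ and

$$x_\ell\ge y_t^*-2\eta-\varepsilon(1+2\eta)\ge(y_t^*-\varepsilon)/2.$$

Lemma 3.3 gives claim 2 with $c=(y_t^*-\varepsilon)^2/36$. □

### 3.6. Proof of the Lower Bounds

In the Lipschitz case, take $t=T_{\rm Lip}(\varepsilon)$. Then $\varepsilon<1/\sqrt t$, and Proposition 3.2 applies.

In the smooth case, take $t=T_\kappa(\varepsilon)$. Then $\varepsilon<\varepsilon_{t-1}(\kappa)$. By continuity of (2), $\varepsilon<\varepsilon_{t-1}(\lambda)$ for some $\lambda\in(1,\kappa)$, and Proposition 3.3 applies.

In both cases $\theta$ and $c$ are independent of $p$. For large $r$, Bertrand's postulate gives a prime $p$ with $\frac12\sqrt{r/3}\le p\le\sqrt{r/3}$. This prime is admissible, $S$ is $r$-quasilinear, and $b\ge\theta^2r/(96t^2)$. Every $\varepsilon$-representing subspace therefore has dimension at least

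$$c\Big(\frac{\theta^2}{96t^2}\Big)^tr^t.$$

For the finitely many remaining $r$, take $\mathcal H=\mathbb R$, $w_1=1$ and $\Omega(w)=|w|$ or $w^2/2$. This example needs one dimension, which suffices after decreasing the constant. The proof of Theorem 3.1 is complete. □

## 4. Examples and Consequences

**Example 4.1** (Thresholds). For Lipschitz penalties, a general representer theorem of size $O(rm)$, the size available under idempotence, exists exactly when $\varepsilon\ge1/\sqrt2$. Accuracy $1/2$ requires order $r^3$ vectors per data point, and accuracy $1/10$ requires order $r^{99}$. For $\mathcal C_\kappa$, size $O(rm)$ is possible exactly when $\varepsilon\ge\varepsilon_1(\kappa)=(\kappa-1)/(\kappa+1)$.

The maps in our lower bounds are produced by the calculus of Argyriou & Dinuzzo (2014, Propositions 3.3 and 3.4). Indeed, after adding multiples of the identity, we may assume that their operators $U_i$ are positive definite. Then $S=\sum_iU_i^{1/2}\circ S_0\circ U_i^{1/2}$, where $S_0(x)=\operatorname{span}\{x\}$ is the classical map. The penalties themselves are constructed for the purpose. For exact representation, however, a familiar penalty already needs an exponential size.

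**Example 4.2** (Overlapping group lasso). Let $K\ge2$, and index coordinates by the nonempty sets $I\subseteq\{1,\dots,K\}$. Let $\Pi_k$ project onto the coordinates with $k\in I$, and let $\Omega(w)=\sum_k\|\Pi_kw\|$. Summand $k$ is orthomonotone with respect to the idempotent map $\operatorname{span}\{w,\Pi_kw\}$. So $\Omega$ is orthomonotone with respect to a $(K+1)$-quasilinear map.

Take as data the $K$ vectors $e_{\{k\}}$ and the vector $\sum_{|I|\ge2}e_I$. Given $s\in(0,\infty)^K$, choose $\alpha>0$ small and set

$$w_I=\frac{\alpha}{\sum_{k\in I}s_k}\qquad(|I|\ge2).$$

Then choose $w_{\{k\}}>0$ so that $\|\Pi_kw\|=1/s_k$. For $|I|\ge2$, coordinate $I$ of $\nabla\Omega(w)$ equals $\alpha$. Hence $\nabla\Omega(w)\in\mathcal R$, and $w$ is a solution.

This solution is the unique minimizer of its interpolation problem. For any other minimizer $w'$, equality in the triangle inequality makes each $\Pi_kw'$ a multiple of $\Pi_kw$, and the singleton coordinates force the multiple to be one.

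The functions $1/\sum_{k\in I}s_k$ have distinct polar hyperplanes and so are linearly independent. Every exact representer theorem for these $K+1$ data points therefore needs at least $2^K-K-1$ basis vectors.

For smooth penalties, the leading order of the exponent does not depend on our normalization of the error.

**Corollary 4.1.** *Define $N'_\kappa(r,\varepsilon)$ like $N_\kappa(r,\varepsilon)$, with $\|\hat w\|$ in place of $d(\hat w)$. For fixed $\kappa>1$, the lower and upper limits of $\log N'_\kappa(r,\varepsilon)/\log r$ as $r\to\infty$ are both*

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{-\log(1-\kappa^{-1/2})}\qquad(\varepsilon\to0).$$

*Proof.* Since $d(\hat w)\le\|\hat w\|$, the upper limit is at most $T_\kappa(\varepsilon)$. Fix $\lambda\in(1,\kappa)$ and take $C$ from Proposition 3.3. For $C\varepsilon<1$, apply that proposition with accuracy $C\varepsilon$ and $t=T_\lambda(C\varepsilon)$, choosing $p$ as in Section 3.6. This shows that the lower limit is at least $T_\lambda(C\varepsilon)$. Now use (3), and let $\lambda\to\kappa$. □

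The smooth lower bounds also hold if only the square loss is allowed. At each solution $\hat w_\ell=(u,x)$ we have $\nabla\Omega(\hat w_\ell)=\mu e_0$ for some $\mu$. For any fixed $\gamma>0$, this solution is the unique minimizer of (1) with $f(z)=(z-y)^2$ and $y=u+\gamma\mu/2$.

## 5. Conclusion

For Lipschitz penalties and for smooth, strongly convex penalties, orthomonotonicity yields an approximate representer theorem even without idempotence. The map $S$ has to be iterated, and in the worst case no other subspace improves on the resulting size $r^T$ by more than a factor independent of $r$. Thus the oracle complexity of convex optimization is also the exact exponent in a problem that involves no oracle.

Our constants depend on $\varepsilon$ and $\kappa$, and the constructions use outputs over a wide range. We have not determined the size when $r$ is fixed and $\varepsilon\to0$, nor the Lipschitz exponent when the error is measured relative to $\|\hat w\|$. It would also be useful to know the approximate size for specific families, such as overlapping group norms.
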